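# When carving cannot beat splitting: a minimax threshold after screening many Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data carving reuses the pilot sample of a two-stage study by conditioning on what was selected from it. In Gaussian models it improves on data splitting. We determine how much of this gain survives in high dimension when the relation between the outcome and the screened features is left unmodeled. The pilot thresholds the means of $d$ independent standard Gaussian features, with $d$ proportional to the sample size $n$. Inference for a population mean is conditional on the entire selected set. Outcomes have Gaussian errors, and their means vary arbitrarily across units on the scale $n^{-1/2}$.

For sampling without replacement at a small fixed sampling fraction, we find the local minimax risk exactly. It jumps at a critical ratio of confirmatory to pilot sample size, and this ratio is positive for every positive limit of $d/n$. Below it, data splitting is minimax. Above it, a reweighted mean attains the minimax risk and recovers part of the Gaussian gain. No computational restriction is imposed, yet the risk is given by the message-passing fixed point of a binary perceptron, even where that fixed point is not Bayes optimal. The lower bound extends to i.i.d. sampling from the population as the sampling fraction tends to zero.

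## 1. Introduction

A common study design spends a pilot sample on deciding what to report and a confirmatory sample on measuring it. Data splitting then discards the pilot, which makes it valid under weak assumptions (Rinaldo et al., 2019). Data carving keeps the pilot and conditions on the result of selection. Fithian et al. (2014) showed that splitting is typically inadmissible in exponential families. Kivaranovic and Leeb (2024) showed that Gaussian carved intervals after polyhedral selection are always shorter than split intervals.

Subsequent work has tried to keep this gain without the parametric model. Building on Tian and Taylor (2018), Panigrahi (2019) treats the split as an implicit, asymptotically Gaussian randomization. She studies when Gaussian carved pivots remain valid, in fixed dimension and with known covariance. Liu et al. (2022) and Bakshi et al. (2026) give asymptotic guarantees for other selection schemes. These results concern particular procedures. They leave open whether any procedure can retain the gain when there are as many features as observations, as in the genomic screens that motivate carving. We settle this for the following version of the screening example in Panigrahi (2019).

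### 1.1. Screening: a canonical example

A population has $N$ units. Unit $u$ has features $x_u\in\mathbb R^d$, which form the rows of a matrix $X$, and an outcome
$$
Y_u=g_u/\sqrt n+\varepsilon_u,\qquad \varepsilon_u\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).
$$
The vector $g$ is unknown and unstructured. The target is $\theta=\bar g/\sqrt n$, where $\bar g=N^{-1}\sum_u g_u$.

A pilot of size $n_1$ and a disjoint confirmatory sample of size $n_2$ are drawn uniformly without replacement, and $n=n_1+n_2$. Let $\sigma\in\{0,1\}^N$ indicate the pilot and $o\in\{0,1\}^N$ the combined sample. The statistician sees the stage, features and outcome of each sampled unit, and nothing about the other units. The pilot screens the features:
$$
A=X/\sqrt{n_1},\qquad Z=A^T\sigma,\qquad S_j=1\{Z_j>\lambda\}.
$$
Thus $S$ encodes the selected set. One may view $Y$ as a secondary outcome, or as a recentered variable whose effect is so large that its own selection is certain. Section 5 also allows selection on $Y$.

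Throughout, $X$ has independent $\mathcal N(0,1)$ entries, the features, errors and sampling are mutually independent, $\lambda\in\mathbb R$ is fixed, and
$$
d/n_1\to\gamma\in(0,\infty),\qquad n_2/n_1\to\kappa\in(0,\infty),\qquad n/N\to f\in(0,1). \tag{1.1}
$$
We put $p=1/(1+\kappa)$. For vectors of any length we write $\langle v,v'\rangle=v^Tv'/n_1$ and $\|v\|^2=\langle v,v\rangle$.

### 1.2. A conditional risk

The population $(X,g)$ plays the role of the unknown distribution. A conditional guarantee must hold for each population and each selected set, so we define
$$
\mathcal R_n(\hat\theta;M)=\mathbb E\Big[\sup_{\|g\|_\infty\le M} n\,\mathbb E_g\{(\hat\theta-\theta)^2\mid X,S\}\Big],\qquad
\mathcal R_n(M)=\inf_{\hat\theta}\mathcal R_n(\hat\theta;M).
$$
The infimum is over all estimators. As in local minimax theory, we let $M\to\infty$ after $n\to\infty$.

For a vector $m$ supported on the sample, set
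$$
\hat\theta(m)=\frac1n\,w(m)^TY,\qquad w(m)=o+c_n\Big(\frac{n_1}{n}\,o-m\Big),\qquad c_n=\frac{1-n/N}{n_2/n}.
$$
If $\langle m,o\rangle\to1$, $\langle m',o\rangle\to1$ and $\langle m,m'\rangle\to q$, then
$$
\frac1n\,w(m)^Tw(m')\to V_f(q):=1+(1-f)^2\,\frac{p\,(q-p)}{(1-p)^2}. \tag{1.2}
$$

The choice $m=(n_1/n)\,o$ gives the pooled mean. This is what Gaussian carving returns. Indeed, for constant $g$ the data are i.i.d. Gaussian with identity covariance, selection is irrelevant to $Y$, and the risk is $V_f(p)=1$.

The choice $m=\sigma$ gives data splitting. In terms of the two stage means,
$$
\hat\theta(\sigma)=\frac{n_1}{N}\bar Y_1+\Big(1-\frac{n_1}{N}\Big)\bar Y_2 ,
$$
so the pilot units stand only for themselves. The confirmatory sample is a simple random sample of the remaining units. Hence, for $\|g\|_\infty\le M$,
$$
\mathbb E\big\{(n^{-1}w(\sigma)^Tg-\bar g)^2\mid X,\sigma\big\}\le M^2/n_2 . \tag{1.3}
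$$
The risk of splitting therefore tends to $V_f(1)$. As $f\to0$ this becomes the familiar $1+1/\kappa=\lim n/n_2$.

### 1.3. Limits of carved inference

**Question 1.** Where between the Gaussian value $V_f(p)$ and the splitting value $V_f(1)$ does the minimax risk lie? In particular, can splitting always be improved?

### 1.4. The value of a pilot: contributions

Under (1.1), and for all sufficiently small $f$, the answer is $V_f(q_\kappa)$, where $q_\kappa$ is the limit of an explicit scalar recursion (Theorem 3). There is a critical ratio $\kappa_c(\gamma,\lambda)>0$ with two properties.

- If $\kappa<\kappa_c$, then $q_\kappa=1$ and **data splitting is asymptotically minimax**. With equal stages and $\lambda=0$, this holds whenever $\lim d/n\ge3.3$.
- If $\kappa\ge\kappa_c$, then $p<q_\kappa<1$, so part of the Gaussian gain is available. The risk is discontinuous at $\kappa_c$.

For i.i.d. sampling from the population, Theorem 4 gives the same lower bound as $f\to0$. In that limit, when $\kappa<\kappa_c$, no selective test has more power against a common mean shift than the $z$-test on the confirmatory sample.

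The number $q_\kappa$ measures how well the pilot units can be identified from the pooled features and the selected set. Identifying study members from released summaries is known as tracing (Homer et al., 2008). Bafna and Ullman (2017) trace from a list of selected features, and Hardt and Ullman (2014) use tracing to limit adaptive data analysis. Here it determines the exact efficiency of conditional inference after one round of selection.

Our tracing problem is a binary perceptron, for which the best estimator can outperform approximate message passing (Györgyi, 1990; Barbier et al., 2019). The message-passing fixed point is known as a limit on restricted classes of algorithms (Celentano et al., 2020). In our problem it gives the minimax risk over all estimators. Two new results explain this. Lemma 2 shows that an unfavorable population can imitate the output of message passing on the sample. Theorem 2 shows that, for small $f$, no function of the population predicts the residual of message passing.

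The closest negative results that we know concern other questions. Tibshirani et al. (2018) show that one particular selective pivot can fail in high dimension. Ota (2026) bounds the length of conditional intervals after the Lasso in proportional dimension, in a Gaussian linear model without a confirmatory sample.

Section 2 introduces the tracing problem. Sections 3 and 4 give the lower and upper bounds, and Section 5 treats independent sampling. Proofs are in the Appendix.

## 2. Tracing the pilot from the selected set

### 2.1. Two scalar channels

Let $G\sim\mathcal N(0,1)$, with density $\phi$ and distribution function $\Phi$.

The first channel describes a unit. A Bernoulli$(p)$ label $\sigma_0$ is observed through $\sqrt r\,\sigma_0+G$. With $I$ denoting mutual information, set
$$
Q_\kappa(r)=\mathbb E\,\frac1{1+\kappa e^{-r/2-\sqrt rG}},\qquad
\mathcal I_\kappa(r)=(1+\kappa)\,I(\sigma_0;\sqrt r\,\sigma_0+G).
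$$
The minimum mean squared error for $\sigma_0$ is $p\{1-Q_\kappa(r)\}$.

The second channel describes a feature. For $q\in[0,1)$, let $\omega\sim\mathcal N(0,q)$ be independent of $G$, and put $Z=\omega+\sqrt{1-q}\,G$ and $S=1\{Z>\lambda\}$. With $P_q(\omega,s)=\mathbb P(S=s\mid\omega)$, set
$$
\ell_q=\partial_\omega\log P_q,\qquad J(q)=\mathbb E\,\ell_q(\omega,S)^2,\qquad \mathcal H(q)=-\mathbb E\log P_q(\omega,S),
$$
and $\mathcal H(1)=0$. Appendix A verifies that $Q_\kappa$ increases from $p$ to $1$, that $J$ is positive, smooth and nondecreasing, and that
$$
0<Q_\kappa'\le Q_\kappa\le e^r/\kappa,\qquad \mathcal I_\kappa'=(1-Q_\kappa)/2,\qquad \mathcal H'=-J/2. \tag{2.1}
$$

Define
$$
q^{(0)}=p,\qquad r^{(t)}=\gamma J(q^{(t)}),\qquad q^{(t+1)}=Q_\kappa(r^{(t)}),\qquad q_\kappa=\lim_{t\to\infty}q^{(t)} . \tag{2.2}
$$
The sequence increases. Its limit is the least solution of $q=Q_\kappa(\gamma J(q))$ in $(0,1)$, or $1$ if there is no solution.

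**Proposition 1.** *There is $\kappa_c=\kappa_c(\gamma,\lambda)\in(0,\infty)$ such that $q_\kappa=1$ for $\kappa<\kappa_c$ and $p<q_\kappa<1$ for $\kappa\ge\kappa_c$. With $\Gamma=\gamma e^{-\lambda^2/2}/(2\pi)$, we have $\kappa_c\ge4(e\Gamma/4)^4$. If $\Gamma\ge4$, then $\kappa_c\ge4e^{\Gamma}$.*

For $\lambda=0$ and $\gamma\ge6.6$, the first bound exceeds $1$. This gives the numerical claim in Section 1.4.

### 2.2. Message passing: preliminaries

We use the following known result (Bayati and Montanari, 2011; Javanmard and Montanari, 2013; Berthier et al., 2020). See Celentano et al. (2020) for recursions with memory.

**State evolution.** Let $Z=A^Ta$ and $S=1\{Z>\lambda\}$, where $\lim\|a\|>0$. In the model of Section 1, $a=\sigma$. Let $W$ and $W'$ be side information on the rows and columns of $A$. Suppose that $(a,W,W')$ is independent of $A$, and that the empirical laws of $(a,W)$ and $W'$ converge with all moments. Consider
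$$
\begin{aligned}
m^t&=\psi_t(L^0,\dots,L^{t-1};W), & \omega^t&=A^Tm^t-\textstyle\sum_{s<t}\mathsf b_{ts}h^s,\\
h^t&=\eta_t(\omega^0,\dots,\omega^t;S,W'), & L^t&=Ah^t-\textstyle\sum_{s\le t}\mathsf c_{ts}m^s .
\end{aligned}\tag{2.3}
$$
The functions act coordinatewise and have bounded continuous gradients for each value of $S$. The constants are $\mathsf b_{ts}=\lim\langle1,\partial_s\psi_t\rangle$ and $\mathsf c_{ts}=\lim\langle1,\partial_s\eta_t\rangle$. Then the joint empirical laws converge in probability, in the 2-Wasserstein metric, to the following limits.

- On columns, $(Z,\omega^0,\omega^1,\dots)$ is centered Gaussian and independent of $W'$. Its covariance is the limiting Gram matrix of $(a,m^0,m^1,\dots)$.
- On rows, $L^t=\mu_ta+\xi^t$. Here $(\xi^0,\xi^1,\dots)$ is centered Gaussian and independent of $(a,W)$, its covariance is the limiting Gram matrix of $(h^0,h^1,\dots)$, and

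$$
\mu_t=\gamma\,\frac{d}{dx}\Big|_{x=0}\mathbb E\,\eta_t(\omega^0,\dots,\omega^t;1\{Z+x>\lambda\},W'). \tag{2.4}
$$

The usual statement has a Lipschitz function of $Z$ in place of $S$, and $\mu_ta$ is the correction term for the product $A^Ta$, left unsubtracted. To obtain the version above, truncate $\eta_t$ and smooth the step at $\lambda$. Since $\|A\|_{\rm op}=O_P(1)$, induction on $t$ shows that this changes every vector and constant by an arbitrarily small amount.

The special case that we use most reads only the sampled rows:
$$
m^0=p\,o,\qquad h^t=\eta_t(\omega^t,S),\qquad m^{t+1}=o\,\psi_{t+1}(L^t). \tag{2.5}
$$
The *Bayes recursion* takes $\eta_t=\ell_{q^{(t)}}$ and $\psi_{t+1}(L)=(1+\kappa e^{r^{(t)}/2-L})^{-1}$. By induction, $\mu_t=\operatorname{Var}\xi^t=r^{(t)}$, and in probability
$$
\langle m^t,o\rangle\to1,\qquad \langle m^t,\sigma\rangle\to q^{(t)},\qquad \|m^t\|^2\to q^{(t)} . \tag{2.6}
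$$

Now restrict the side information in (2.3) to $o$ and auxiliary i.i.d. variables independent of $(A,\sigma,o)$. Call a sequence of random vectors *first-order* if, for every $\epsilon>0$, it lies within $\epsilon$ of some $m^t$ or $h^t$ of such a recursion with probability tending to one. These vectors may use unsampled rows of $A$, but they see $\sigma$ only through $S$ and $o$.

Inner products of first-order vectors converge in probability to constants. By concatenating recursions, the class is closed under multiplication by $A$, by $A^T$, and by such inner products. By $L^2$ approximation, it is also closed under coordinatewise maps of linear growth that are continuous almost everywhere under the limiting law.

The next lemma is the optimality theorem of Celentano et al. (2020) in our setting. We include a short proof in the spirit of Montanari and Wu (2022).

**Lemma 1.** *In the model of Section 1, allowing $f=1$, every first-order $v\in\mathbb R^N$ satisfies $\lim\|\sigma-v\|^2\ge1-q_\kappa$. Consequently, the Bayes recursion satisfies*
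$$
\lim\,\langle\sigma-m^T,v\rangle^2\le(q_\kappa-q^{(T)})\,\lim\|v\|^2 .
$$

Here and below, $m^T$ standing alone denotes the iterate at step $T$.

## 3. A lower bound for every estimator

### 3.1. From the sample to the population: a deconvolution

Suppose that the recursion traces the pilot almost perfectly. Adding a multiple of $1-m_u$ to the mean of each sampled unit would then shift the confirmatory outcomes and leave the pilot outcomes alone. The pilot would carry no information about this shift.

Such a perturbation is not allowed, because $m$ depends on which units were sampled, while $g$ may depend only on $X$ and $S$. Running the Bayes recursion on the whole population does not help, since it traces poorly when $f$ is small. However, the unsampled rows act on the recursion as independent Gaussian noise. We cancel the average effect of that noise by applying the backward heat flow to each nonlinearity.

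Let $a_u$ and $b_u$ count the pilot and confirmatory draws of unit $u$. In Section 1, $a=\sigma$ and $b=o-\sigma$. Let $\mathcal D$ consist of these counts and the sampled features, and put
$$
[v,v']=\frac1n\sum_u(a_u+b_u)\,v_uv'_u .
$$

**Lemma 2.** *Assume (1.1), with sampling as in Section 1 or Section 5. Let $m$ be the output of finitely many steps of (2.5), where all $\psi_t$ and $\eta_t(\cdot,s)$ are trigonometric polynomials. There is a vector $\tilde m\in\mathbb R^N$, a function of $(X,S)$ alone with entries bounded uniformly in $n$, with the following properties.*

*(a) For every uniformly bounded $v$ that is a function of $\mathcal D$, $[\tilde m-m,v]\to0$ in probability.*

*(b) For all constants $x_0,x_1$, the laws of the data under $g=x_0+x_1\tilde m$ and under $g=x_0+x_1m$ are at vanishing total variation distance.*

### 3.2. The minimax lower bound

**Theorem 1.** *In the model of Section 1, under (1.1),*
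$$
\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(M)\ge V_f(q_\kappa).
$$

The unfavorable populations differ from the homogeneous Gaussian one only by mean shifts of order $n^{-1/2}$. The bound therefore applies to any larger model that contains them.

## 4. Attaining the bound

### 4.1. Entropy of the selected set

In this subsection every row of $A$ is sampled, so that $N/n_1\to1+\kappa$. Define
$$
\mathcal F_\kappa(q)=\gamma\mathcal H(q)+\sup_{r\ge0}\{\mathcal I_\kappa(r)-r(1-q)/2\},\qquad q\in[p,1].
$$
This function is continuous. By (2.1), its derivative on $(p,1)$ is $\{Q_\kappa^{-1}(q)-\gamma J(q)\}/2$. Let $q^*_\kappa$ be its largest minimizer, and let $H$ denote Shannon entropy. Theorem 1 of Barbier et al. (2019), with a Bernoulli$(p)$ prior and the output $1\{z>\lambda\sqrt p\}$, gives
$$
n_1^{-1}H(S\mid A)\to\min_q\mathcal F_\kappa(q). \tag{4.1}
$$

That theorem has independent labels, whereas our $\sigma$ has exactly $n_1$ ones. The two label vectors can be coupled to differ in $o_P(n)$ places. Each $S_j$ then changes with probability $o(1)$, so the entropy changes by $o(n)$ and (4.1) holds for $\sigma$.

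**Lemma 3.** *(a) In this setting, let $\mathcal V\subset\mathbb R^N$ be a random subspace of bounded dimension that is conditionally independent of $\sigma$ given $(A,S)$. Then $\limsup_n\mathbb E\|P_{\mathcal V}\sigma\|^2\le q^*_\kappa$, where $P_{\mathcal V}$ is the orthogonal projection.*

*(b) There is $\kappa_0(\gamma,\lambda)$ such that $q_\kappa^*=q_\kappa<1$ for all $\kappa\ge\kappa_0$.*

### 4.2. The implicit randomization in high dimension

Return to the model of Section 1. The limiting ratio of non-pilot to pilot units in the population is
$$
\kappa_+=(1+\kappa)/f-1 .
$$
Put $f_0=1/(1+\kappa_0)$. If $f<f_0$, then $\kappa_+\ge\kappa_0$.

**Theorem 2.** *Assume (1.1) and $f<f_0$. Let $\Delta=\sigma-m^T$ be the residual after $T$ steps of the Bayes recursion on the sample. Given $(X,S)$, draw an independent copy $(\sigma',o')$ of $(\sigma,o)$, and let $\Delta'$ be its residual. Then*
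$$
\limsup_{n\to\infty}\mathbb E\langle\Delta,\Delta'\rangle^2\le q_\kappa-q^{(T)} .
$$

To interpret this, split the pilot statistic as
$$
\sqrt{n_1}\,\bar Y_1=n_1^{-1/2}\sum_u m^T_uY_u+n_1^{-1/2}\sum_u\Delta_uY_u .
$$
For large $T$, Theorem 2 implies that no bounded $g$ appreciably biases the second term. This term is the implicit randomization that remains available. Its variance approaches $1-q_\kappa$, compared with $1-p$ in fixed dimension, and it vanishes below the threshold.

### 4.3. The exact minimax risk

**Theorem 3.** *In the model of Section 1, assume (1.1) and $f<f_0(\gamma,\lambda)$. For every $\kappa>0$,*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(M)=\lim_{M\to\infty}\limsup_{n\to\infty}\mathcal R_n(M)
=1+(1-f)^2\,\frac{p\,(q_\kappa-p)}{(1-p)^2}.
$$
*The estimators $\hat\theta(m^T)$ attain this value as $n\to\infty$ and then $T\to\infty$. If $\kappa<\kappa_c$, the formula holds for every $f\in(0,1)$ and data splitting attains it.*

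Computing $\hat\theta(m^T)$ takes $O(Tnd)$ operations, but its weights are tuned to Gaussian features. For large $\kappa$, the classical Rao–Blackwell construction (Cohen and Sackrowitz, 1989) attains the same risk without such tuning.

**Proposition 2.** *Let $m^*$ be the average of the pilot indicator over all splits of the sample into stages of sizes $n_1,n_2$ that reproduce $S$. Then $\hat\theta(m^*)$ is unbiased given $S$ for every fixed population $(X,g)$. With Gaussian features and (1.1), $\limsup_n\mathcal R_n(\hat\theta(m^*);M)\le V_f(q_\kappa^*)$ for every $M$. In particular, it is asymptotically minimax for $\kappa\ge\kappa_0$.*

**Remark 1.** The numbers $q_\kappa$ and $q_\kappa^*$ do differ. The proof of Proposition 1 shows that $\mathcal F_{\kappa_c}$ is nonincreasing and strictly decreasing near $1$. It also shows that, for $\kappa$ near $\kappa_c$, no critical point of $\mathcal F_\kappa$ lies near $1$. By continuity, $q_\kappa<q_\kappa^*=1$ on an interval to the right of $\kappa_c$. This is the hard phase of Barbier et al. (2019), in which Bayes-optimal recovery is almost exact but message passing stalls. By Theorem 3, the minimax risk follows the stalled solution.

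## 5. Independent sampling

Now draw both stages with replacement, with a fresh error for each draw. Given the population, the observations are i.i.d. copies of
$$
(x_U,\ g_U/\sqrt n+\varepsilon),\qquad U\sim\mathrm{Unif}\{1,\dots,N\}.
$$
This law has outcome mean $\theta$. With high probability, its covariance is within $O(\sqrt f)+o(1)$ of the identity in operator norm. The screening statistic is $Z=A^Ta$, and $o$ indicates the units drawn at least once. The risk is defined as before.

Let $B_n$ be any further selection event determined by the pilot, such as $\{\sqrt{n_1}\bar Y_1>\lambda\}$. Say that tests $\varphi_n$ of $\theta=0$ have *selective level $\alpha$* if, for every $M$,
$$
\limsup_n\ \sup\ \mathbb E_g(\varphi_n\mid X,S,B_n)\le\alpha .
$$
The supremum is over $X$, $S$ and $g$ with $\bar g=0$ and $\|g\|_\infty\le M$. The confirmatory $z$-test has this property. Write $\mathbb P_{g_0}$ for the law under the homogeneous alternative $g\equiv g_0>0$.

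**Theorem 4.** *Assume Gaussian features, (1.1), and sampling with replacement.*

*(a) We have*
$$
\liminf_{f\to0}\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(M)\ge V_0(q_\kappa).
$$
*For $\kappa<\kappa_c$, the right side is $1+1/\kappa$, the limiting risk of $\bar Y_2$.*

*(b) Let $\kappa<\kappa_c$, and fix $\alpha\in(0,1)$, $g_0>0$ and $\epsilon>0$. For all sufficiently small $f$, all pilot events with $\mathbb P_{g_0}(B_n)\ge\epsilon$, and all tests of selective level $\alpha$,*
$$
\limsup_n\mathbb E_{g_0}(\varphi_n\mid B_n)\le\Phi\big(\Phi^{-1}(\alpha)+g_0\sqrt{1-p}\big)+\epsilon .
$$

The first term on the right is the limiting power of the confirmatory $z$-test.

## 6. Concluding perspectives and open problems

In the screening problem studied here, the pilot can be reused only to the extent that message passing fails to trace it. Holding out a small fraction of the data and carving the rest is therefore of no asymptotic benefit over splitting once that fraction falls below a threshold. By Proposition 1, the confirmatory sample needed to pass the threshold grows at least exponentially in $d/n_1$ when $\lambda$ is fixed.

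These conclusions depend on conditioning on the entire selected set. They do not restrict procedures that condition only on the selection of the target, or that seek unconditional guarantees. They thus add to the reasons for conditioning on less given by Goeman and Solari (2024).

We have not proved a matching upper bound above the threshold for sampling with replacement. Nor do we know whether the bound is attainable in the hard phase without knowledge of the feature distribution. Correlated features, an exactly known population covariance, and selection by the Lasso also remain open.

## 7. Appendix

We use one elementary inequality twice. If $e,e'$ are i.i.d. vectors in a Euclidean space with inner product $(\cdot,\cdot)$, then for every fixed $v$,
$$
\mathbb E(e,v)^2\le(v,v)\,\{\mathbb E(e,e')^2\}^{1/2}. \tag{7.1}
$$
Indeed, the operator norm of $\mathbb E\,e\otimes e$ is at most its Hilbert–Schmidt norm.

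### A. Proofs in Section 2

*Proof of (2.1).* Let $m$ denote the integrand that defines $Q_\kappa(r)$. Gaussian integration by parts gives $Q_\kappa'=\mathbb E\,m(1-m)^2\in(0,Q_\kappa]$. Also $m\le e^{r/2+\sqrt rG}/\kappa$, whose mean is $e^r/\kappa$. The values at $r=0$ and $r=\infty$ are immediate. The formula for $\mathcal I_\kappa'$ is the identity of Guo et al. (2005).

For the second channel,
$$
J(q)=\frac1{1-q}\,\mathbb E\,\frac{\phi(x)^2}{\Phi(x)\Phi(-x)},\qquad x=\frac{\omega-\lambda}{\sqrt{1-q}}, \tag{7.2}
$$
which is positive and smooth in $q$. Realize $\omega=B_q$ and $Z=B_1$ for a Brownian motion $B$. Then $P_q(B_q,1)$ is a martingale, and Itô's formula for its binary entropy gives $\mathcal H'=-J/2$. For $q<q'$, we have $\ell_q(B_q,S)=\mathbb E\{\ell_{q'}(B_{q'},S)\mid B_q,S\}$. Jensen's inequality gives $J(q)\le J(q')$. ∎

*Proof of Proposition 1.* For fixed $r$, $Q_\kappa(r)$ decreases strictly from $1$ to $0$ as $\kappa$ increases. Hence each $q\in(0,1)$ is a fixed point for exactly one value $\kappa=K(q)$, and $K$ is continuous. Since $Q_\kappa\ge1/(1+\kappa)$, we have $K(q)\ge1/q-1$.

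The arithmetic–geometric mean inequality gives
$$
1-Q_\kappa(r)=\mathbb E\,\frac{\kappa}{\kappa+e^{r/2+\sqrt rG}}\le\frac{\sqrt\kappa}2\,e^{-r/8}.
$$
Comparing the Gaussian measure of a square with that of its inscribed disc gives $4\Phi(x)\Phi(-x)\le e^{-x^2/2}$. By (7.2),
$$
J(q)\ge\frac{2}{\pi(1-q)}\,\mathbb E\,e^{-x^2/2}=\frac2\pi\,\frac{e^{-\lambda^2/2}}{\sqrt{1-q}} .
$$
With $y=(1-q)^{-1/2}$, these bounds yield $K(q)\ge4y^{-4}e^{\Gamma y}$.

Thus $K\to\infty$ at both ends of $(0,1)$, and it attains a positive minimum $\kappa_c$. A fixed point exists exactly when $\kappa\ge\kappa_c$, and it exceeds $p$ because $J>0$. The function $4y^{-4}e^{\Gamma y}$ is minimized at $y=4/\Gamma$. If $\Gamma\ge4$, its minimum over $y\ge1$ is at $y=1$. This gives both bounds. ∎

*Proof of Lemma 1.* For the first claim we may assume $q:=q_\kappa<1$. Put $r=\gamma J(q)$, so that $Q_\kappa(r)=q$. We show by induction on $t$ that every Lipschitz function $v$ of $(L^0,\dots,L^{t-1},W)$ has $\lim\|\sigma-v\|^2\ge1-q$. For $t=0$, the error is at least $1-p\ge1-q$.

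Assume the claim at $t$. It applies to all linear combinations of $m^0,\dots,m^t$. Hence, in the limit, $\hat Z=\mathbb E(Z\mid\omega^0,\dots,\omega^t)$ has variance $q'\le q$. Let $\eta$ be a linear combination of $\eta_0,\dots,\eta_t$, and let $\mu$ and $\xi$ be the same combinations of the $\mu_s$ and $\xi^s$. By (2.4) and the Cauchy–Schwarz inequality,
$$
\mu^2=\big(\gamma\,\mathbb E\{\eta\,\ell_{q'}(\hat Z,S)\}\big)^2\le\gamma\,\mathbb E\eta^2\cdot\gamma J(q')\le r\operatorname{Var}\xi .
$$
So $(L^0,\dots,L^t)$ is, in the limit, a Gaussian observation of the label with signal-to-noise ratio at most $r$. On sampled rows the label is Bernoulli$(p)$ and independent of the auxiliary variables. The normalized error is therefore at least $1-Q_\kappa(r)=1-q$. This completes the induction, and the bound passes to all first-order vectors by approximation.

For the second claim, apply the first to $m^T+xv$. By (2.6), $\|\sigma-m^T\|^2\to1-q^{(T)}$. Optimizing over $x\in\mathbb R$ gives the result. ∎

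### B. Proofs in Section 3

*Proof of Lemma 2.* Stack $A$ on top of an independent copy, and extend $a$ and $b$ by zeros. Consider three sets of rows:

- set 0 is the sample;
- set 1 is all of $A$;
- set 2 is the sample together with the copies of the unsampled rows.

Any two of these sets intersect in the sample. Run (2.5) three times, with $o$ replaced by the indicator of set $i$, and mark the runs by a subscript $i$. Run 0 uses $\psi_t,\eta_t$. Runs 1 and 2 use common trigonometric polynomials $\tilde\psi_t,\tilde\eta_t$, chosen below. Together the runs form one recursion (2.3). No correction term links different runs, because each function reads only its own run.

We maintain the following property of the limits:
$$
\langle m_i^t,a\rangle\ \text{does not depend on } i,\qquad \langle m_i^t,m_j^t\rangle=\|m_0^t\|^2\quad(i\ne j). \tag{7.3}
$$
It holds at $t=0$. If it holds at $t$, state evolution gives
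$$
\omega_i^t=\omega_0^t+\sqrt{\tau}\,G_i,\qquad i=1,2,
$$
for some $\tau\ge0$. Here $G_1,G_2$ are independent standard Gaussians, independent of $(Z,\omega_0^t)$. Obtain $\tilde\eta_t(\cdot,s)$ from $\eta_t(\cdot,s)$ by multiplying the coefficient of each frequency $\nu$ by $e^{\tau\nu^2/2}$. Then
$$
\mathbb E\,\tilde\eta_t(\omega+\sqrt\tau G,s)=\eta_t(\omega,s).
$$
It follows that the drift (2.4) is the same in all three runs, and that $\langle h_i^t,h_j^t\rangle=\|h_0^t\|^2$ in the limit for $i\ne j$. Hence
$$
L_i^t=L_0^t+\sqrt{\tau'}\,G_i',\qquad i=1,2,
$$
with independent standard Gaussians $G_i'$ that are independent of $(L_0^t,a,b)$ and of membership in the three sets. Obtain $\tilde\psi_{t+1}$ from $\psi_{t+1}$ in the same way, using $\tau'$. On sampled rows, the differences $m_i^{t+1}-m_0^{t+1}$, $i=1,2$, are then centered and independent in the limit, given $(L_0^t,a,b)$. This proves (7.3) at $t+1$.

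Let $\tilde m$ be the final output of run 1. It is bounded, and it depends only on $(X,S)$ because run 1 treats all units alike. Let $e$ and $e'$ be the differences between the final outputs of runs 1 and 2 and that of run 0, restricted to the sample. Given $\mathcal D$, they are independent and identically distributed. The preceding paragraph shows that $[e,e']\to0$ in probability, and this quantity is bounded. Part (a) follows from (7.1).

For (b), condition on $\mathcal D$. Under $g=x_0+x_1m$, the $n$ outcomes are Gaussian with identity covariance. Under $g=x_0+x_1\tilde m$, their law is a mixture of shifts of this Gaussian by $x_1e/\sqrt n$. The chi-square divergence of the mixture from the Gaussian is
$$
\mathbb E\{\exp(x_1^2[e,e'])\mid\mathcal D\}-1 .
$$
Its expectation tends to zero by bounded convergence. ∎

*Proof of Theorem 1.* Each function in the Bayes recursion is continuous with linear growth. It is therefore a locally uniform limit of trigonometric polynomials that obey a common linear growth bound. The covariances and drifts in state evolution are Gaussian integrals of these functions and do not involve their derivatives. By dominated convergence, (2.2) and (2.6), for every $\delta>0$ there is an $m$ as in Lemma 2 such that
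$$
\text{the limits of }\langle m,o\rangle,\ \langle m,\sigma\rangle,\ \|m\|^2\ \text{ are within }\delta\text{ of }1,\ q_\kappa,\ q_\kappa . \tag{7.4}
$$

Let $c=(1-f)/(1-p)$, $w=1+c(p-m)$ and $\tilde w=1+c(p-\tilde m)$. Since $\tilde w$ is a function of $(X,\sigma)$, (1.3) applies to it. Together with Lemma 2(a), this gives
$$
N^{-1}\textstyle\sum_u\tilde w_u=[w(\sigma),\tilde w]+o_P(1)=[w(\sigma),w]+o_P(1).
$$
Denote the limit of this quantity by $B$, and that of $[w,w]$ by $D$. By (1.2) and (7.4), both tend to $V_f(q_\kappa)$ as $\delta\to0$.

Take $g=x\tilde w$, with $x$ uniform on $[-x_0,x_0]$. For large $M$, this choice is admissible for each $(X,S)$. Therefore $\mathcal R_n(M)$ is at least the Bayes risk for estimating $\bar g$ under squared error truncated at any level $\Lambda$.

The truncated loss is bounded and Lipschitz. At a cost of $o(1)$, we may thus replace the target by $xB$ and, by Lemma 2(b), generate the data with $g=xw$. Given $\mathcal D$, which is ancillary, this is a Gaussian shift model for $x$ with information $[w,w]\to D$. Letting $n\to\infty$, then $x_0\to\infty$, then $\Lambda\to\infty$, its Bayes risk tends to $B^2/D$. Finally let $\delta\to0$. ∎

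### C. Proofs in Section 4

*Proof of Lemma 3.* (a) Add $\lfloor\delta n_1\rfloor$ independent columns $A^{\rm new}$, with selections $S^{\rm new}$. Let $q_\delta$ minimize $\mathcal F_\kappa$ with $\gamma+\delta$ in place of $\gamma$. By the chain rule and (4.1),
$$
\lim_n n_1^{-1}H(S^{\rm new}\mid A,A^{\rm new},S)\ge\delta\,\mathcal H(q_\delta). \tag{7.5}
$$
Conditioning also on $\mathcal V$ does not change the left side.

Expand $P_{\mathcal V}\sigma$ in an orthonormal basis chosen from $\mathcal V$ alone. Round each coefficient toward zero to a multiple of $1/n_1$, and call the result $v$. Given $\mathcal V$, it has entropy $O(\log n)$. Let $e\perp\mathcal V$ be a unit vector in the direction of $\sigma-P_{\mathcal V}\sigma$, chosen arbitrarily if this difference is zero. Put
$$
\sigma^\circ=v+\sqrt{1-\|v\|^2}\;e .
$$
Then $\|\sigma^\circ-\sigma\|\to0$ uniformly. Using $\sigma^\circ$ for $\sigma$ thus changes each new selection with probability $o(1)$.

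Given $(\sigma,\mathcal V)$, the products of a new column with $v$ and with $\sigma^\circ$ have the law of $(\omega,Z)$ at $q=\|v\|^2$. By subadditivity of entropy and concavity of $\mathcal H$,
$$
H(S^{\rm new}\mid A,A^{\rm new},S,\mathcal V)\le O(\log n)+\delta n_1\{\mathcal H(\mathbb E\|v\|^2)+o(1)\}.
$$
Since $\mathcal H$ is strictly decreasing, (7.5) gives $\limsup\mathbb E\|P_{\mathcal V}\sigma\|^2\le q_\delta$. As $\delta\to0$, every limit point of $q_\delta$ minimizes $\mathcal F_\kappa$ and is therefore at most $q_\kappa^*$.

(b) By (2.1), $Q_\kappa^{-1}(q)\ge\log(\kappa q)$. For $\kappa\ge4$ and $q\ge1/2$, it follows that
$$
\mathcal F_\kappa(q)\ge\tfrac12\int_{1/4}^{1/2}Q_\kappa^{-1}\ge\tfrac18\log(\kappa/4).
$$
On the other hand, $\mathcal F_\kappa(p)\le\gamma\log2$ and $\mathcal F_\kappa'(p+)<0$. For large $\kappa$, $q_\kappa^*$ thus lies in $(p,1/2)$ and is a fixed point of $q\mapsto Q_\kappa(\gamma J(q))$. On $[0,1/2]$, this map has derivative at most $\gamma e^{\gamma J(1/2)}\max_{[0,1/2]}J'/\kappa$, which is below $1$ for large $\kappa$. The fixed point in this interval is then unique, so it equals $q_\kappa$. ∎

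*Proof of Theorem 2.* We show that the second residual can be simulated by a first-order vector, and then apply Lemma 1. Conditioning on message-passing iterates to simplify a Gibbs measure follows Bolthausen (2018) and Ding and Sun (2019).

In this proof, $q=q_{\kappa_+}=q^*_{\kappa_+}<1$ and $r=\gamma J(q)$. Run the Bayes recursion on the whole population, with $o=1$ and ratio $\kappa_+$, for $k$ steps. Mark its vectors by a subscript $+$, and abbreviate $m_+=m_+^k$ and $\omega_+=\omega_+^k$. These are functions of $(A,S)$.

The number $T$ stays fixed, and limits are taken as $n\to\infty$ and then $k\to\infty$. We write $x\approx x'$ if the difference tends to zero in probability in this iterated limit, using the operator norm for matrices. For fixed $k$, the norms of the iterates are bounded by polynomials in $\|A\|_{\rm op}$. State evolution therefore also gives convergence of the expectations below.

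**Step 1: conditioning.** Let $\mathcal G$ be generated by $\sigma$, $o$, $Z$, the products $A^Tm_+^t$ for $t\le k$, and the products $Ah_+^t$ for $t<k$. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of
$$
\operatorname{span}(\sigma,m_+^0,\dots,m_+^k)\qquad\text{and}\qquad\operatorname{span}(h_+^0,\dots,h_+^{k-1}).
$$
The matrix $\bar A=A-\Pi A\Pi'$ is $\mathcal G$-measurable. For an independent copy $\check A$ of $A$, put
$$
G=\Pi A\Pi'+\check A-\Pi\check A\Pi' .
$$
Each product defining $\mathcal G$ is a linear observation of $A$, chosen on the basis of earlier observations. By Gaussian conditioning (Bayati and Montanari, 2011), $G$ has the law of $A$ and is independent of $\mathcal G$. Also $A=\bar A+\Pi G\Pi'$.

With an independent $\xi\sim\mathcal N(0,I_d)$, define
$$
v=\frac{\Pi\sigma'}{\|\Pi\sigma'\|},\qquad \zeta=G^Tv,\qquad G_0=G+\frac{v(\xi-\zeta)^T}{n_1}.
$$
If $\Pi\sigma'=0$, let $v$ be any $\mathcal G$-measurable unit vector in the range of $\Pi$.

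**Step 2: identifying $v$ and $\zeta$.** All approximations in this step hold in mean square. Let $\mathcal V$ be spanned by $\sigma$, the $m_+^t$ for $t\le k$, and the $Ah_+^t$ for $t<k$. It is conditionally independent of $\sigma'$ given $(A,S)$. Since $m_+\in\mathcal V$,
$$
\|P_{\mathcal V}(\sigma'-m_+)\|^2=\|\sigma'-m_+\|^2-1+\|P_{\mathcal V}\sigma'\|^2 .
$$
The triple $(A,S,\sigma')$ has the law of $(A,S,\sigma)$. By (2.6) and Lemma 3(a), both at ratio $\kappa_+$, the expectation of the display tends to zero. Hence
$$
v\approx y:=\frac{\sigma'-m_+}{\sqrt{1-q}},\qquad P_{\mathcal V}v\approx0 . \tag{7.6}
$$

We have $\Pi'\zeta=\Pi'A^Tv$. The remaining component $(I-\Pi')\zeta=(I-\Pi')\check A^Tv$ has mean square at most $k/n_1$. Because $A$ maps the range of $I-\Pi'$ into $\mathcal V$, we also have $\|(I-\Pi')A^Tv\|\le\|A\|_{\rm op}\|P_{\mathcal V}v\|$. Thus
$$
\zeta\approx A^Tv\approx A^Ty . \tag{7.7}
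$$

Next, $A^Tm_+=\omega_++\mathsf b\,h_+^{k-1}$, where $\mathsf b=\lim_n\langle m_+,1-m_+\rangle$ tends to $1-q$ as $k\to\infty$. Apply Lemma 1 at ratio $\kappa_+$ to the midpoint of $m_+^k$ and $m_+^{k-1}$. The parallelogram law gives $m_+^k\approx m_+^{k-1}$. By state evolution, $\omega_+^k\approx\omega_+^{k-1}$, and so $h_+^{k-1}\approx\ell_q(\omega_+,S)$. With $Z'=A^T\sigma'$ and $\beta=\sqrt{1-q}\,\ell_q$, we obtain
$$
\zeta\approx\zeta^\circ:=\frac{Z'-\omega_+}{\sqrt{1-q}}-\beta(\omega_+,S). \tag{7.8}
$$

**Step 3: a relative entropy bound.** In the scalar channel, given $(\omega,S)$, the variable $(Z-\omega)/\sqrt{1-q}$ is a standard Gaussian restricted to a half-line $I(\omega,S)$. This half-line has probability $P_q(\omega,S)$, and the restricted mean is $\beta(\omega,S)$. Soften and shift this law by setting
$$
\tau(x\mid\omega,s)=\frac{\phi(x+\beta)\exp\{-\Lambda\operatorname{dist}(x+\beta,I)\}}{P^\Lambda(\omega,s)},
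$$
where $P^\Lambda$ is the normalizing constant.

The ratio $\tau/\phi$ is log-concave, so $\tau$ has variance at most one. By monotone likelihood ratios, its mean is at most $|\beta|$ in absolute value. As $\Lambda\to\infty$, the mean tends to zero and $P^\Lambda\downarrow P_q$. Moreover,
$$
\log(\tau/\phi)(x)=-\beta x-\beta^2/2-\Lambda\operatorname{dist}(x+\beta,I)-\log P^\Lambda
$$
is $(|\beta|+\Lambda)$-Lipschitz in $x$. For fixed $\Lambda$, (7.8) therefore lets us replace $\zeta$ by $\zeta^\circ$ in the sum below. State evolution then gives the limit $\gamma\,\mathbb E(-\log P^\Lambda-\beta^2/2)$. Since $\gamma\,\mathbb E\beta^2=r(1-q)$, letting $\Lambda=\Lambda_k\to\infty$ sufficiently slowly yields
$$
\frac1{n_1}\,\mathbb E\sum_j\log\frac{\tau(\zeta_j\mid\omega_{+,j},S_j)}{\phi(\zeta_j)}\to\gamma\mathcal H(q)-\frac{r(1-q)}2 . \tag{7.9}
$$

Let $\mathbb P$ be the joint law of $(A,\sigma,o,\check A,\xi,\sigma')$. Let $\mathbb P_\nu$ be the law in which $\sigma'$ is instead drawn from $\nu=\bigotimes_u\mathrm{Bernoulli}(m_{+,u})$, given everything else. Since $S$ is a function of $(A,\sigma)$,
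$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_\nu)=\mathbb E\{-\log\nu(\sigma)\}-H(\sigma)+H(S\mid A).
$$
After division by $n_1$, the first two terms together tend to $-\mathcal I_{\kappa_+}(r)$, by state evolution and Stirling's formula. By (4.1) and $q=q^*_{\kappa_+}$, the last term tends to $\gamma\mathcal H(q)+\mathcal I_{\kappa_+}(r)-r(1-q)/2$. So $\mathrm{KL}(\mathbb P\|\mathbb P_\nu)/n_1$ has the same limit as (7.9).

Under $\mathbb P_\nu$, given $\mathcal G$, the variables $\sigma'$, $\zeta$ and $G_0$ are independent. Their laws are $\nu$, $\mathcal N(0,I_d)$ and the unconditional law of $A$. Let $\mathbb Q$ be this law of $(\mathcal G,\sigma',\zeta,G_0)$, with the law of $\zeta$ changed to $\bigotimes_j\tau(\cdot\mid\omega_{+,j},S_j)$. Let $K_n$ be the relative entropy of the true law of these variables with respect to $\mathbb Q$. By data processing, $K_n/n_1$ is at most $\mathrm{KL}(\mathbb P\|\mathbb P_\nu)/n_1$ minus the left side of (7.9). Therefore
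$$
K_n/n_1\to0 . \tag{7.10}
$$

**Step 4: coupling.** Work conditionally on $\mathcal G$. By the chain rule, $K_n$ splits into a part for $\sigma'$ and a part for $(\zeta,G_0)$ given $\sigma'$.

The inequality of Marton (1986) for product measures couples $\sigma'$ with $\hat\sigma\sim\nu$ at expected Hamming distance at most $(NK_n/2)^{1/2}$. Under $\mathbb Q$, the vector $(\zeta,\sqrt{n_1}\,G_0)$ has a log-concave density with respect to the standard Gaussian. Given $(\mathcal G,\sigma')$, and independently of $\hat\sigma$, Talagrand's inequality (Otto and Villani, 2000) couples it with a draw $(\hat\zeta,\sqrt{n_1}\,\hat G)$ from that density. The expected squared Euclidean distance is at most $2K_n$.

Thus $(\mathcal G,\hat\sigma,\hat\zeta,\hat G)$ has law $\mathbb Q$. By (7.10), and because the Frobenius norm bounds the operator norm,
$$
\hat\sigma\approx\sigma',\qquad\hat\zeta\approx\zeta,\qquad\hat G\approx G_0 .
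$$

Put $\hat A=\bar A+\Pi\hat G\Pi'$. Then $(\mathcal G,\hat A)$ has the law of $(\mathcal G,A)$. In particular, $(\hat A,\sigma,o)$ follows the original model, and it produces the same $S$, $m_+$ and $\omega_+$.

The matrix $A_0=\bar A+\Pi G_0\Pi'$ differs from $A$ by a matrix whose columns are multiples of $v$. Hence $A=A_0+v(A^Tv-A_0^Tv)^T/n_1$. By (7.6), (7.7) and $A_0\approx\hat A$,
$$
A\approx A^\sharp:=\hat A+\frac{\hat y\,(\hat\zeta-\hat A^T\hat y)^T}{n_1},\qquad \hat y=\frac{\hat\sigma-m_+}{\sqrt{1-q}} . \tag{7.11}
$$

Generate the confirmatory units of the second sample as the $n_2$ units outside $\sigma'$ with the smallest values of fresh uniforms $U_u$. Then
$$
o'\approx\hat o:=\hat\sigma+(1-\hat\sigma)\,1\{U\le\kappa/\kappa_+\}.
$$

**Step 5: comparison of the residuals.** Write $m(A,o)$ for the $T$-step Bayes recursion on the sample, with $S$ and all constants held fixed. On sets where $\|A\|_{\rm op}$ is bounded, it is Lipschitz in $(A,o)$, with a constant independent of $n$ and $k$. By (7.11),
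$$
\Delta\approx\sigma-m(A^\sharp,o),\qquad \Delta'\approx\hat\Delta':=\hat\sigma-m(A^\sharp,\hat o).
$$

Let $m^t,h^t$ be the iterates computed from $(\hat A,o)$. Given $(\mathcal G,\hat A)$, the entries of $\hat y$ are independent, centered and bounded. The entries of $\hat\zeta$ are independent with variances at most one, and their mean vector is $\approx0$ by dominated convergence. Chebyshev's inequality gives
$$
\langle\hat y,m^t\rangle\approx0,\qquad\langle\hat y,\hat Ah^t\rangle\approx0,\qquad\langle\hat\zeta,h^t\rangle\approx0 .
$$
These imply $(A^\sharp-\hat A)^Tm^t\approx0$ and $(A^\sharp-\hat A)h^t\approx0$. Induction on $t$ now gives $m(A^\sharp,o)\approx m(\hat A,o)$. Consequently,
$$
\langle\Delta,\Delta'\rangle\approx\langle\sigma-m(\hat A,o),\hat\Delta'\rangle . \tag{7.12}
$$

For fixed $k$, the vector $\hat\Delta'$ is first-order in the model $(\hat A,\sigma,o)$. To see this, note first that $m_+$ and $\omega_+$ are first-order. The vectors $\hat\sigma$ and $\hat o$ can be generated from $m_+$ by thresholding auxiliary uniforms. The vector $\hat\zeta$ can be generated from $(\omega_+,S)$ and auxiliary Gaussians by the quantile transform, which is continuous and of linear growth. Finally, multiplication by $A^\sharp$ or its transpose needs only $\hat A$, these vectors and inner products.

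By Lemma 1, the square of the right side of (7.12) has limit at most $(q_\kappa-q^{(T)})\lim_n\|\hat\Delta'\|^2$. Also $\|\hat\Delta'\|^2\approx\|\Delta'\|^2\to1-q^{(T)}\le1$. The left side of (7.12) is bounded and its law does not depend on $k$. Letting $k\to\infty$ proves the theorem. ∎

*Proof of Theorem 3.* Theorem 1 gives the lower bound. For the upper bound, let $w=w(m^T)$ and write
$$
\sqrt n\,\{\hat\theta(m^T)-\theta\}=\frac1{\sqrt n}\sum_uw_u\varepsilon_u+\big\{[w(\sigma),g]-\bar g\big\}+\frac{c_nn_1}{n}\langle\Delta,g\rangle .
$$
The first term is centered given $(X,\sigma,o)$, so it is orthogonal to the others. It does not involve $g$, and its second moment tends to $V_f(q^{(T)})$ by (1.2) and (2.6). The second term is uniformly negligible by (1.3). For the third, (7.1) gives
$$
\sup_{\|g\|_\infty\le M}\mathbb E\{\langle\Delta,g\rangle^2\mid X,S\}\le\frac{M^2N}{n_1}\,\big(\mathbb E\{\langle\Delta,\Delta'\rangle^2\mid X,S\}\big)^{1/2}.
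$$
By Jensen's inequality and Theorem 2,
$$
\limsup_n\mathcal R_n(\hat\theta(m^T);M)\le V_f(q^{(T)})+C(\kappa,f)\,M^2\,(q_\kappa-q^{(T)})^{1/2}.
$$
Let $T\to\infty$. If $\kappa<\kappa_c$, then $q_\kappa=1$, and the risk of splitting tends to $V_f(1)$ for every $f$. ∎

*Proof of Proposition 2.* Given $(X,S,o,Y)$, the pilot is uniform over the splits that reproduce $S$. Hence $\hat\theta(m^*)=\mathbb E\{\hat\theta(\sigma)\mid X,S,o,Y\}$, and it inherits conditional unbiasedness from splitting.

By Jensen's inequality and (1.3), the contribution of $g$ to its risk is at most $M^2/n_2$. Since $\langle m^*,o\rangle=1$, the errors contribute $V_f(\mathbb E\|m^*\|^2)+o(1)$. With $\mathcal V=\operatorname{span}(m^*)$,
$$
\mathbb E\|m^*\|^2=1-\mathbb E\|\sigma-m^*\|^2\le\mathbb E\|P_{\mathcal V}\sigma\|^2 .
$$
Apply Lemma 3(a) to the sampled rows. The last claim follows from Lemma 3(b) and Theorem 1. ∎

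### D. Proofs in Section 5

*Proof of Theorem 4.* Fix trigonometric polynomials that give (7.4) for sampling without replacement. The limits in (7.4) do not depend on $f$. Run the same recursion under sampling with replacement, and let $m$ be its output.

The empirical law of $(a_u,b_u)$ converges to that of independent Poisson variables with means $pf$ and $(1-p)f$. As $f\to0$, the limit of the measure
$$
n_1^{-1}\sum_{u:\,o_u=1}\delta_{(a_u,b_u)}
$$
therefore converges, with its second moments, to $\delta_{(1,0)}+\kappa\delta_{(0,1)}$. This is the corresponding measure without replacement. The state evolution of (2.5) depends continuously on it. Thus, as $f\to0$, the limiting averages of $m$ and $m^2$ over the draws in each stage converge to their values without replacement.

Let $\tilde m$ be given by Lemma 2. Given $(X,a)$, the confirmatory draws are independent and uniform. Together with Lemma 2(a), applied to $v_u=b_u/(a_u+b_u)$ on the sample, this gives
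$$
\frac1N\sum_u\tilde m_u=\frac1{n_2}\sum_ub_u\tilde m_u+o_P(1)=\frac1{n_2}\sum_ub_um_u+o_P(1). \tag{7.13}
$$

(a) Repeat the proof of Theorem 1 with $c=1/(1-p)$, using (7.13) to identify $B$. The bound is again $B^2/D$. Both $B$ and $D$ tend to $V_0(q_\kappa)$ as $f\to0$ and then $\delta\to0$.

(b) Here $q_\kappa=1$. By (7.4), taking $\delta$ and then $f$ small makes the limit of
$$
\frac1n\sum_u\{a_u(m_u-1)^2+b_um_u^2\} \tag{7.14}
$$
arbitrarily small. The limit $\beta_0$ of (7.13) is then small as well, by the Cauchy–Schwarz inequality.

For each $(X,S)$, take $g=g_0(\tilde m-N^{-1}\sum_u\tilde m_u)$. This vector is bounded and has $\bar g=0$. Averaging the level constraint over $(X,S)$ shows that, under the resulting mixture,
$$
\mathbb E\{(\varphi_n-\alpha)1_{B_n}\}\le o(1).
$$

Replacing the population average of $\tilde m$ by $\beta_0$ moves the mean vector of the outcomes by $o_P(1)$ in Euclidean norm. By Lemma 2(b), the mixture is thus at vanishing total variation distance from the law with $g=g_0(m-\beta_0)$. Let $\mathbb P^\dagger$ give every pilot outcome mean $g_0/\sqrt n$ and every confirmatory outcome mean zero. By (7.14), for any $\epsilon'>0$ we can ensure that the mixture is eventually within $\epsilon'$ of $\mathbb P^\dagger$ in total variation.

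The pilot has the same law under $\mathbb P^\dagger$ and $\mathbb P_{g_0}$. Hence $\mathbb P^\dagger(B_n)\ge\epsilon$ and
$$
\limsup_n\mathbb E^\dagger(\varphi_n\mid B_n)\le\alpha+\epsilon'/\epsilon .
$$

Given the pilot, the two laws differ only by a shift of $g_0/\sqrt n$ in $n_2$ independent Gaussian outcomes. By the Neyman–Pearson lemma, a test of conditional size $x$ has conditional power at most
$$
\Phi\big(\Phi^{-1}(x)+g_0\sqrt{n_2/n}\big).
$$
This function of $x$ is continuous, increasing and concave. Apply Jensen's inequality over the pilot, conditionally on $B_n$, and take $\epsilon'$ small. ∎
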